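\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, enumerate}
\def\sdim{\operatorname{sdim}}
\def\eop{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
{\large\bf Equal Weights and the Growth of Dimension\\ in Multicameral Voting Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A multicameral voting system treats the members of each chamber alike, but the weighted games which realize its dimension need not do so. We show that $d$ such games can be replaced by $d$ games with equal weights in each chamber, without changing the outcome of any vote in which no chamber is close to unanimity. It is enough to have $d-1$ supporters and $d-1$ opponents in each chamber with more than one member, and this number is best possible. Margins proportional to the chamber sizes allow exponentially large $d$. We then consider all voting rules with a fixed number of chambers, of sizes linear in $n$, which are defined by linear inequalities and congruences in $n$ and the vote counts. On each residue class of $n$ modulo a suitable integer, the dimension is either bounded, or at least linear and at most polynomial, or exponential, and a geometric criterion tells which. Finally, the ordinary legislative procedure of Japan, with all members voting, is shown to have dimension $\binom{248}{124}+1$.
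\end{abstract}

\section{Introduction}

Most legislatures are made of a few chambers, and the fate of a bill depends only on the number of its supporters in each of them. Such a rule takes a few lines to write down. Its dimension, the least number of weighted games whose intersection it is, can nevertheless be hard to find, since it involves a separate weight for every member in every game. In this article, we shall show when these weights can be taken equal within each chamber, and we shall classify how the dimension grows with the number of seats.

Real systems have so far been studied one at a time. The federal system of the United States has dimension $2$ (Taylor and Zwicker (1993)). The Council of the European Union under the Nice rules has dimension $3$ (Freixas (2004)). Under the Lisbon rules it has dimension $8$, by the work of Kurz and Napel (2016), Kober and Weltge (2021) and Ley et al.\ (2026), and the last of these papers reports this as the largest value known for a major institution. Cheung and Ng (2014) studied the Legislative Council of Hong Kong (Legco) with $n$ seats in each of its two groups, and found that the dimension stays at $3$ for all $n\ge5$. Other families behave differently. Freixas and Puente (2008) and O'Dwyer and Slinko (2017) gave complete games of linear and of exponential dimension, and Kurz (2021) showed that both can occur with two types of voters.

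The argument of Cheung and Ng suggests a general method. They replace each weight by the mean weight of its group, which leaves a problem in very few unknowns. Winning coalitions do remain winning after this step. The arXiv version of their paper also asserts that losing coalitions remain losing, and this is not true in general. For example, take two chambers of $n\ge2$ members, and let a coalition win if it has more than $n$ members or is one of the chambers. This game is the intersection of
$$[n^2;\,2n-1,\overbrace{n-1,\ldots,n-1}^{n-1},\overbrace{n,\ldots,n}^{n}]\quad\mbox{and}\quad[n^2;\,1,\overbrace{n+1,\ldots,n+1}^{n-1},\overbrace{n,\ldots,n}^{n}].$$
Indeed, a coalition of size $n$ wins both games only if it contains all or none of the first chamber. After averaging, however, every coalition of size $n$ wins. Small games in which equal weights fail were given by Kurz and Napel (2016) and Kurz (2021), and the example shows that large chambers are no remedy.

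We shall prove that the method becomes correct if the mean is replaced by a {\it trimmed} mean and the votes are kept away from unanimity. Suppose that we only consider votes with at least $a$ supporters and $b$ opponents in a chamber of size $n$. Then equal weights in that chamber cost nothing as long as the number of games is at most
$$\max\left\{\min(a,b)+1,\ \binom na\Big/\binom{n-b}a\right\}.$$
The first term is exactly the right threshold when $n$ is large compared with $a$ and $b$, and the second is always within a factor $n^3$ of the right one. This will be done in section 3.

In section 4 we turn to rules with a fixed number of chambers, of sizes linear in a parameter $n$, which are defined by linear inequalities and congruences. Here votes near unanimity are allowed to matter. We show that, along residue classes of $n$, the dimension is bounded, or between linear and polynomial, or exponential. Orders such as $\log n$, $\sqrt n$ and $2^{\sqrt n}$ never occur. The three cases are distinguished by the way in which losing vote counts lie in the convex hull of the winning ones. In section 5, we return to Legco and also consider the United States and Japan.

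\section{Dimension of a multicameral game}

A {\it simple game} on a finite set $N$ is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. The coalition $S$ wins if $v(S)=1$ and loses otherwise. In the {\it weighted game} $[q;w]$, with $w\ge0$, it wins when $w(S)=\sum_{e\in S}w_e\ge q$. We write $\dim(v)$ for the least number of weighted games whose intersection is $v$.

\medskip\noindent
{\bf Definition 1.} Let $N$ be partitioned into nonempty {\it chambers} $N_1,\ldots,N_t$ of sizes $n_1,\ldots,n_t$. The {\it profile} of $S$ is $x(S)=(|S\cap N_1|,\ldots,|S\cap N_t|)$, and $v$ is {\it multicameral} if $v(S)$ depends only on $x(S)$. A weighted game is {\it symmetric} if its weights are constant on each chamber. The least number of symmetric weighted games whose intersection is $v$ is denoted by $\sdim(v)$, and it may be infinite.

\medskip
A president or a government is a chamber of size one. Finding $\sdim(v)$ amounts to separating the winning profiles from the losing ones by few halfspaces in $\mathbb R^t$, a form of the relaxation complexity of Kaibel and Weltge (2015).

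A {\it window} is a box $\prod_j[a_j,n_j-b_j]$, where the {\it margins} $a_j,b_j$ are non-negative integers with $a_j+b_j\le n_j$. The next definition measures the failure of convexity.

\medskip\noindent
{\bf Definition 2.} A {\it hole} of $v$ is a simplex $\Delta\subset\mathbb R^t$ whose vertices are winning profiles and whose relative interior contains a losing profile. Its margins $a_j,b_j$ are those of the smallest window containing it. Chamber $j$ is {\it active} if $x_j$ is not constant on $\Delta$. The {\it depth} and the {\it clearance} of $\Delta$ are
$$\rho(\Delta)=\min_{j\ {\rm active}}\min(a_j,b_j),\qquad \sigma(\Delta)=\min_{j\ {\rm active}}\max(a_j,b_j).$$
Their maxima over all holes are $\rho(v)$ and $\sigma(v)$. Both are taken to be $0$ if there is no hole.

\medskip
By Carath\'eodory's theorem, if a losing profile lies in the convex hull of some winning profiles, then some of these are the vertices of a hole. The example in section 1 has just one hole, the segment from $(n,0)$ to $(0,n)$, so $\rho=\sigma=0$.

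\medskip\noindent
{\bf Proposition 1.} {\it Let $v$ be multicameral and let $\Pi=\prod_j(n_j+1)$.
\begin{enumerate}[(a)]
\item If the winning coalitions are the solutions of $d$ inequalities $w(S)\ge q$ with arbitrary real coefficients, then $\dim(v)\le d$. If the coefficients are constant on chambers, then $\sdim(v)\le d$.
\item If $v$ has a hole, then $\sdim(v)=\infty$. Otherwise $\sdim(v)\le\Pi$.
\item Let $\mathcal F$ be a family of pairs $(A,B)$ of disjoint coalitions such that every coalition $S$ satisfies $A\subseteq S\subseteq N\setminus B$ for some pair. Suppose that none of the windows with margins $|A\cap N_j|$, $|B\cap N_j|$ contains a hole. Then $\dim(v)\le f|\mathcal F|$, provided that in each of these windows the winning profiles can be singled out by $f$ linear inequalities. One can always take $f=\Pi$.
\end{enumerate}}

\noindent
{\bf Proof.} (a) Let $P$ be the set of players with $w_e<0$, and replace $w(S)\ge q$ by $w(S\setminus P)\ge q-w(P)$. The new inequality implies the old one. It holds for every winning $S$ because $S\cup P$ wins. Inequalities whose quota is not positive can now be dropped.

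(b) A halfspace containing the vertices of a hole contains a losing profile. If there is no hole, separate each losing profile from the convex hull of the winning ones and apply (a).

(c) The same separation shows that $f=\Pi$ is possible. Replace each inequality $c\cdot x\ge q$ used for the pair $(A,B)$ by
$$c\cdot x(S)+L\,(|A\setminus S|+|B\cap S|)\ge q.$$
For large $L$, this holds for all winning coalitions, and it is unchanged for $A\subseteq S\subseteq N\setminus B$. Now apply (a). \eop

We shall need a theorem of Pikhurko (2001): if a $k$-dimensional lattice simplex has an interior lattice point, then it has one whose barycentric coordinates are all bounded below by a positive constant depending only on $k$. Let $\gamma=\gamma(t)$ be the least of these constants for $k\le t$. We call a hole {\it central} if it contains a losing profile whose barycentric coordinates are all at least $\gamma$.

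\medskip\noindent
{\bf Proposition 2.} {\it Every hole contains a central hole, whose depth and clearance are at least as large.}

\medskip\noindent
{\bf Proof.} Among the holes inside the given one, let $\Delta$ have the fewest lattice points. Suppose that $\Delta$ contains a winning profile $x$ which is not a vertex. Subdividing at $x$, we cover $\Delta$ by simplices with winning vertices, each of which misses a vertex of $\Delta$. One of them contains a losing profile, and hence a hole with fewer lattice points. This is impossible, so all lattice points in the relative interior of $\Delta$ are losing. Apply Pikhurko's theorem in the affine hull of $\Delta$. Passing to a smaller hole cannot decrease a margin or make a chamber active. \eop

\section{Equal Weights}

Consider one chamber $C$ of size $n$ with margins $a,b$, and put $M=n-a-b$. If $M\le1$, let $D(n,a,b)=\infty$. Otherwise, let
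$$K(n,a,b)=\binom na\Big/\binom{n-b}a=\frac{n!\,M!}{(n-a)!\,(n-b)!},$$
$$D(n,a,b)=\max\{\min(a,b)+1,\ K(n,a,b)\}.$$
Note that
\begin{equation}\label{K}
K(n,a,b)\ge\left(\frac n{n-b}\right)^a\ge e^{ab/n}.
\end{equation}

For real weights $w$ on $C$, let $\phi(x)$ be the sum of the $x$ smallest weights. This is a convex function of $x\in\{0,\ldots,n\}$. For $M\ge1$, define the {\it trimmed mean} $\mu$ and the chord $\ell$ by
$$\mu=\frac{\phi(n-b)-\phi(a)}M,\qquad \ell(x)=\phi(a)+(x-a)\mu.$$
Then $\phi(x)\le\ell(x)$ for $a\le x\le n-b$, while $\phi(x)\ge\ell(x)$ for $x\le a$ and for $x\ge n-b$.

The following proposition says that one coalition can reach the chords of many weight vectors at once. Its first case uses rounding at a vertex of a polytope, in the tradition of Beck and Fiala (1981). Related simultaneous guarantees ``up to a few items'' appear in fair division among groups (see Manurangsi and Suksompong (2022)).

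\medskip\noindent
{\bf Proposition 3.} {\it Let $M\ge1$ and let $w^1,\ldots,w^d$ be real weight vectors on $C$, where $d\le D(n,a,b)$. For every $x\in\{0,\ldots,n\}$ there is $S\subseteq C$ with $|S|=x$ and $w^i(S)\ge\ell^i(x)$ for all $i$.}

\medskip\noindent
{\bf Proof.} If $x\le a$ or $x\ge n-b$, any $S$ of size $x$ will do. So let $p=(x-a)/M$ lie strictly between $0$ and $1$.

We first normalize each vector $w=w^i$. Raise its $a$ smallest entries to the $(a+1)$-th smallest, and lower its $b$ largest entries to the $(b+1)$-th largest. This leaves $\mu$ unchanged and does not increase $w(S)-\ell(x)$ for any $S$. If $w$ is now constant, then $w(S)=\ell(x)$ whenever $|S|=x$, and we may discard it. Otherwise, by adding a constant and scaling, we may assume that $0\le w\le1$, with the $a$ smallest entries equal to $0$ and the $b$ largest equal to $1$. Then $\ell(x)=p(W-b)$, where $W=w(C)$.

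For an arbitrary $w\in[0,1]^C$, call a set $S$ of size $x$ {\it light} if $w(S)<p(W-b)$. We have to find a set which is light for none of the $w^i$.

\smallskip
{\it Case 1: $d\le\min(a,b)+1$.} Consider the polytope of all $y\in[0,1]^C$ with
$$\sum_e y_e=pn,\qquad w^i\cdot y=pW^i\quad(1\le i<d).$$
It contains $(p,\ldots,p)$. Choose a vertex $y$ which maximizes $w^d\cdot y$. Then $w^i\cdot y\ge pW^i$ for all $i$, and $y$ has at most $d$ fractional coordinates. Let $S$ consist of the $x$ largest coordinates of $y$, and put
$$L=\sum_{e\notin S}y_e,\qquad L'=\sum_{e\in S}(1-y_e).$$
Since $w^i(S)\ge pW^i-L$, it is enough to prove that $L\le pb$. We have
\begin{equation}\label{LL}
L'-L=x-pn=(1-p)a-pb,
\end{equation}
so this is clear if $L=0$ or $L'=0$. Otherwise $\eta=\max_{e\notin S}y_e$ lies strictly between $0$ and $1$. Suppose that $L$ has $j\ge1$ nonzero terms and $L'$ has $k\ge1$. All of them come from fractional coordinates, so $j+k\le d$. Hence
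$$L+L'\le j\eta+k(1-\eta)\le d-1\le(1-p)a+pb.$$
Subtracting (\ref{LL}) gives $L\le pb$.

\smallskip
{\it Case 2: $d\le K(n,a,b)$.} It is enough to show that, for any $w\in[0,1]^C$, a uniformly random set $S$ of size $x$ is light with probability less than $1/K(n,a,b)$. We use induction on $a$, keeping $b$, $M$ and $p$ fixed. There are no light sets if $W\le b$ or $W=n$, so assume that $b<W<n$. Since $p\le x/(n-b)$, a light set satisfies
\begin{equation}\label{light}
w(S)<\frac{x(W-b)}{n-b},\qquad\mbox{that is,}\qquad\sum_{e\in S}(1-w_e)>\frac{x(n-W)}{n-b}.
\end{equation}
The mean of $w(S)$ is $xW/n\ge x(W-b)/(n-b)$. So some set is not light, which settles the case $a=0$.

Let $a\ge1$. If $S$ is light and $e\in S$, then $w(S\setminus\{e\})<p(W-w_e-b)$. Thus $S\setminus\{e\}$ is light in the chamber $C\setminus\{e\}$ with margins $a-1,b$. By (\ref{light}) and the induction hypothesis,
\begin{align*}
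\frac{x(n-W)}{n-b}\Pr(S\mbox{ light})&\le\sum_{e\in C}(1-w_e)\,\frac xn\,\Pr(S\mbox{ light}\mid e\in S)\\
&<\frac{x(n-W)}{n\,K(n-1,a-1,b)}.
\end{align*}
As $K(n,a,b)=\frac n{n-b}K(n-1,a-1,b)$, the induction is complete. \eop

We can now state our first main result.

\medskip\noindent
{\bf Theorem 1.} {\it Let the multicameral game $v$ be an intersection of $d$ weighted games. Consider a window which contains a winning profile and whose margins satisfy
\begin{equation}\label{hyp}
d\le D(n_j,a_j,b_j)\qquad(1\le j\le t).
\end{equation}
Then there are $d$ symmetric weighted games whose intersection rejects every losing coalition of $v$, and accepts every winning coalition whose profile lies in the window.}

\medskip\noindent
{\bf Proof.} If $a_j+b_j=n_j$, we may lower one of these margins by $1$. So assume that $a_j+b_j<n_j$ for all $j$. Let the given games be $[q^i;w^i]$, and let $\phi^i_j$, $\mu^i_j$ and $\ell^i_j$ belong to the restriction of $w^i$ to $N_j$. The $i$-th new game accepts the profile $x$ when
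\begin{equation}\label{new}
\sum_j\ell^i_j(x_j)\ge q^i.
\end{equation}
It gives the weight $\mu^i_j\ge0$ to each member of $N_j$. Its quota is positive because $\ell^i_j(0)\le0$.

Let $x$ be a winning profile in the window. The coalition of profile $x$ with the least $w^i$-weight wins, so $q^i\le\sum_j\phi^i_j(x_j)\le\sum_j\ell^i_j(x_j)$. Hence (\ref{new}) holds for all $i$.

Let $x$ be any losing profile. Applying Proposition 3 in each chamber, we obtain one coalition $S$ of profile $x$ with $w^i(S)\ge\sum_j\ell^i_j(x_j)$ for all $i$. Since $S$ loses, $w^i(S)<q^i$ for some $i$, and (\ref{new}) fails for this $i$. \eop

\noindent
{\bf Corollary 1.} {\it Let $v$ be multicameral.
\begin{enumerate}[(a)]
\item If a window contains the profiles of all minimal winning coalitions, then either $\dim(v)=\sdim(v)$ or $\dim(v)>\min_jD(n_j,a_j,b_j)$.
\item If a window contains a hole, then $\dim(v)>\min_jD(n_j,a_j,b_j)$. In particular, every multicameral game has $\dim(v)\ge\exp(\rho(v)^2/|N|)$.
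\end{enumerate}}

\noindent
{\bf Proof.} Suppose that $d=\dim(v)$ satisfies (\ref{hyp}). In (a), the intersection given by Theorem 1 is $v$ itself. In (b), it accepts the vertices of the hole and rejects a point of it, which is impossible. For the last assertion, use (\ref{K}) and the smallest window containing a deepest hole; the inactive chambers have $D=\infty$. \eop

For example, fix $t$ and $\varepsilon>0$. Suppose that, in each chamber with more than one member, every minimal winning coalition contains at least $\varepsilon|N|$ members and omits at least $\varepsilon|N|$. Then for large $|N|$ there are only two possibilities. If there is no hole, the dimension equals $\sdim(v)\le\Pi$ and is determined by a separation problem in $\mathbb R^t$. If there is a hole, the dimension exceeds $e^{\varepsilon^2|N|}$.

Our second result shows that (\ref{hyp}) cannot be relaxed much, even in a single chamber.

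\medskip\noindent
{\bf Theorem 2.} {\it Let $M=n-a-b\ge2$. Suppose that either
\begin{enumerate}[(i)]
\item $n\ge(a+2)(b+1)$ and $d\ge a+2$, or
\item $d\ge n^3K(n,a,b)$.
\end{enumerate}
Then there is a multicameral game of dimension at most $d$ with a window containing a hole, such that one chamber has size $n$ and margins $a,b$, and all the other chambers satisfy {\rm(\ref{hyp})}. Hence the conclusion of Theorem 1 fails, whatever number of symmetric games is allowed.}

\medskip\noindent
{\bf Proof.} Let $|C|=n$. There are sets $A_1,\ldots,A_d\subseteq C$ of size $b+1$, not necessarily distinct, such that every subset of $C$ of size $a+1$ is disjoint from one of them. In case (i), use $a+2$ disjoint sets. In case (ii), choose them independently at random. A given set of size $a+1$ misses $A_i$ with probability $1/K(n,a+1,b+1)\ge1/(n^2K(n,a,b))$. So the expected number of such sets meeting every $A_i$ is at most $2^ne^{-n}<1$.

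Put $m=M-1$. Besides $C$, take $m$ chambers of size $2d+2$ and $m$ chambers of size $2d+(d+1)M$. Give these both margins equal to $d$, so that they satisfy (\ref{hyp}). For $s\in\mathbb R^m$, put $y=1-\sum_ks_k$, and let $\pi(s)$ be the point with coordinates
$$a+y,\qquad d+1+s_k\quad(1\le k\le m),\qquad d+(d+1)(y+Ms_k)\quad(1\le k\le m).$$
These points form an affine subspace $E$. The linear form with coefficients $(d+2,1,\ldots,1)$ is constant on $E$. By perturbing it among the forms which are constant on $E$, and then scaling, we obtain a vector $c$ with entries at least $1$ and a number $q>0$ such that $c\cdot x=q$ on $E$, while $|c\cdot x-q|>n$ for every profile $x\notin E$.

Let $v$ be the intersection of the $d$ weighted games
$$c\cdot x(S)+\left(|S\cap A_i|-\frac{|S\cap C|-a}M\right)\ge q.$$
The term in brackets has absolute value at most $n$. So if $x(S)\notin E$, then $S$ wins exactly when $c\cdot x(S)>q$.

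Now let $x(S)=\pi(s)$. Then $s$ is integral, and $y+Ms_k\ge0$ for all $k$ since the last $m$ coordinates are non-negative. If $y<M$, this forces $s\ge0$ and hence $y\le1$. So there are three cases.
\begin{itemize}
\item If $y\le0$, then $S$ clearly wins.
\item If $y=1$, then $S\cap C$ misses some $A_i$, and $S$ loses.
\item If $y\ge M$, then $|S\cap A_i|\ge y-M+1\ge y/M$ for all $i$, and $S$ wins.
\end{itemize}
Thus $v$ is multicameral. The $m$ unit vectors $s$ and the vector $(-1,\ldots,-1)$ give winning profiles in the window. Their average is the losing profile $\pi(0)$. \eop

\section{Growth of the Dimension}

We begin with two estimates which hold for all multicameral games.

\medskip\noindent
{\bf Proposition 4.} {\it Let $v$ have $t$ chambers, and write $\rho=\rho(v)$ and $\sigma=\sigma(v)$.
\begin{enumerate}[(a)]
\item $\dim(v)\le\big(3(|N|+1)H^2\big)^t$, where $H=\sum_{k\le\rho+1}\binom{|N|}k$.
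\item $\dim(v)\ge\gamma^3\sigma^3/(4|N|^2)$.
\end{enumerate}}

\noindent
{\bf Proof.} (a) Consider the pairs $(A,B)$ of disjoint coalitions which do one of the following in each chamber: both sets have exactly $\rho+1$ members there, or they partition the chamber and one part has at most $\rho$ members. There are at most $(3H^2)^t$ such pairs, and every coalition satisfies $A\subseteq S\subseteq N\setminus B$ for one of them. A hole in a corresponding window would have depth greater than $\rho$. Now use Proposition 1(c).

(b) Suppose that $v$ is the intersection of $d<\gamma^3\sigma^3/(4|N|^2)$ games $[q^i;w^i]$. Take a central hole of clearance $\sigma$, with vertices $x^l$ and a losing profile $z=\sum_l\lambda_lx^l$, where $\lambda_l\ge\gamma$. We shall find sets $S_j\subseteq N_j$ of size $z_j$ such that
\begin{equation}\label{goal}
w^i(S_j)\ge\sum_l\lambda_l\phi^i_j(x^l_j)\qquad\mbox{for all }i.
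\end{equation}
Since $\sum_j\phi^i_j(x^l_j)\ge q^i$ for each $l$, their union will be a winning coalition of profile $z$, which is a contradiction.

If $j$ is inactive, any set of size $z_j$ will do. If $j$ is active, then $a_j\ge\sigma$ or $b_j\ge\sigma$. Negating the weights and taking complements in $N_j$ interchanges the two margins and preserves (\ref{goal}), because $\phi_{-w}(n_j-x)=\phi_w(x)-w(N_j)$. So assume that $b_j\ge\sigma$, allowing weights of either sign. Put
$$k=n_j-b_j=\max_lx^l_j,\qquad\theta=z_j/k\ge\gamma,\qquad\varepsilon=b_j/n_j.$$
Then $d<\theta^3\varepsilon^3n_j/4$. By convexity, the right side of (\ref{goal}) is at most $\theta\phi^i_j(k)$.

Let $\tau^i$ be the $k$-th smallest entry of $w^i$ on $N_j$. Put $u^i_e=\max(\tau^i-w^i_e,0)$ and $U^i=u^i(N_j)=k\tau^i-\phi^i_j(k)$. If $|S_j|=z_j$ and $u^i(S_j)\le\theta U^i$, then
$$w^i(S_j)\ge z_j\tau^i-\theta U^i=\theta\phi^i_j(k).$$
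So we need a set of at least $z_j$ players whose $u^i$-weight is at most $\theta U^i$ for all $i$.

Form $T\subseteq N_j$ by taking each player independently with probability $\theta(1-\varepsilon/2)$. For each $i$, list the players of $N_j$ in decreasing order of $u^i$. Let $s_i$ be the least $s$ such that removing the first $s$ players of this list leaves $T$ with $u^i$-weight at most $\theta U^i$. All players after the first $s$ have $u^i_e\le U^i/(s+1)$, so the squares of their entries sum to at most $(U^i)^2/(s+1)$. The inequality of Hoeffding (1963) gives
$$\Pr(s_i>s)\le\exp\big(-\theta^2\varepsilon^2(s+1)/2\big).$$
Therefore the mean of $s_i$ is at most $2/(\theta^2\varepsilon^2)$. After all $d$ removals, the expected number of players left in $T$ is at least
$$\theta(1-\varepsilon/2)n_j-\frac{2d}{\theta^2\varepsilon^2}\ge\theta(1-\varepsilon)n_j=z_j.$$
So the required set exists. \eop

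Together with Corollary 1(b), part (a) shows that a sequence of games with a fixed number of chambers has dimension $2^{\Omega(|N|)}$ if and only if it has holes of depth $\Omega(|N|)$. To obtain a full classification, we require that the games come from a single rule.

\medskip\noindent
{\bf Definition 3.} A {\it constitution} is a sequence of multicameral games $v_n$, defined for all large $n$, with the following properties. There is a fixed number $t$ of chambers, of sizes $n_j=\alpha_jn+\beta_j$, where $\alpha_j,\beta_j$ are non-negative integers. The set
$$\mathcal W=\{(n,x): x\mbox{ is a winning profile of }v_n\}$$
is {\it definable}, that is, given by a finite Boolean combination of linear inequalities and congruences with integer coefficients. These are the sets definable in Presburger arithmetic.

\medskip
Any fixed combination of simple or qualified majorities, joint sittings, vetoes, overrides and casting votes is of this form. Our main result on constitutions is the following.

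\medskip\noindent
{\bf Theorem 3.} {\it For every constitution there are a positive integer $m$ and constants $c,C>0$ such that, on each residue class modulo $m$, exactly one of the following holds for all large $n$:
\begin{enumerate}[(i)]
\item $\sigma(v_n)$ is bounded, and $\dim(v_n)\le C$;
\item $\sigma(v_n)$ is unbounded but $\rho(v_n)$ is bounded, and $cn\le\dim(v_n)\le n^C$;
\item $\rho(v_n)$ is unbounded, and $2^{cn}\le\dim(v_n)\le2^{Cn}$.
\end{enumerate}}

The main step is to show that $\rho$ and $\sigma$ cannot grow more slowly than linearly without being bounded. Membership of a convex hull involves products of unknowns, so this is not a direct consequence of definability. We shall use central holes to make the problem linear, together with two known results.

Ginsburg and Spanier (1966) proved that a definable set of non-negative integer vectors is a finite union of {\it linear sets}
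$$\{u+\xi_1p_1+\cdots+\xi_kp_k:\ \xi_i\in\mathbb Z_{\ge0}\},$$
where $u$ and the $p_i$ are non-negative integer vectors. Apply this to a definable $\mathcal W'\subseteq\mathcal W$. Its slices $\mathcal W'_n=\{x:(n,x)\in\mathcal W'\}$ are finite, so every nonzero $p_i$ has a positive first coordinate. By replacing the $p_i$ with multiples and splitting the linear sets, we may assume that all these first coordinates equal the same $h$. Sets with $k=0$ play no role for large $n$.

If $u_0$ is the first coordinate of $u$ and $n$ is large, the slice of a linear set is empty unless $n\equiv u_0\pmod h$. In that case it is given by $h\sum_i\xi_i=n-u_0$, and its convex hull is obtained by allowing real $\xi_i\ge0$. A real vector with an integer sum is a convex combination of its roundings with the same sum. Hence:
\begin{enumerate}
\item[(P)] The convex hull of the slice of each linear set has at most $k$ vertices. Each of its points is a convex combination of points of the slice at distance $O(1)$ from it.
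\end{enumerate}

The second result is Theorem 1.15 of Bogart et al.\ (2017). Let finite sets $F(n)\subset\mathbb Z$ be defined by one formula, built with Boolean operations and quantifiers over the integers from linear inequalities whose coefficients lie in $\mathbb Z[n]$. The parameter $n$ is not quantified. Then, for some modulus, $|F(n)|$ eventually agrees with a polynomial on each residue class.

We call a non-negative function of $n$ {\it tame} if, for some modulus, on each residue class it is either bounded or eventually at least a positive multiple of $n$.

\medskip\noindent
{\bf Proposition 5.} {\it For every constitution, $\rho(v_n)$ and $\sigma(v_n)$ are tame.}

\medskip\noindent
{\bf Proof.} Consider the $2t$ forms $x_j$ and $n_j-x_j$. Let $\mathcal W'$ be the subset of $\mathcal W$ on which some of these forms take prescribed constant values, and let $\mathcal G$ be a nonempty set of the forms. Let $f(n)$ be the largest $r$ such that $v_n$ has a hole with vertices in $\mathcal W'_n$ on which $g\ge r$ for all $g\in\mathcal G$. If there is no such hole, put $f(n)=0$. We first show that $f$ is tame.

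Decompose $\mathcal W'$ as above, and let $n$ be large and in a fixed class modulo $h$. Let $F(n)$ be the set of integers $r\ge1$ for which there are a losing profile $z$ and a convex combination $z=\sum_l\lambda_ly^l$ of at most $t+1$ points, such that each $y^l$ lies in the convex hull of the slice of one linear set and
$$\lambda_l\,g(y^l)\ge r\qquad\mbox{for all }l\mbox{ and all }g\in\mathcal G.$$
Then $F(n)=\{1,\ldots,|F(n)|\}$, and we claim that
\begin{equation}\label{Ff}
\gamma f(n)-1\le|F(n)|\le f(n)+O(1).
\end{equation}
For the first inequality, take a central hole inside a hole attaining $f(n)$. Its vertices are winning and still satisfy the prescribed equations and inequalities, so they can serve as the $y^l$, with $\lambda_l\ge\gamma$. For the second, let $r\in F(n)$. Then $g(y^l)\ge r$. By (P), $z$ is a convex combination of points of $\mathcal W'_n$ at which every $g\in\mathcal G$ is at least $r-O(1)$. Some of these points are the vertices of a hole.

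There are finitely many choices for the linear sets used by the $y^l$. For each choice, let $\xi^l_i$ be the real coefficients which describe $y^l$, and put $\nu^l_i=\lambda_l\xi^l_i$. Both $\lambda_ly^l$ and $\lambda_lg(y^l)$ are linear in $\lambda_l$ and the $\nu^l_i$. The constraints on $\xi^l$ become
$$\nu^l_i\ge0,\qquad h\sum_i\nu^l_i=(n-u^l_0)\lambda_l.$$
Thus all conditions are linear in $(\lambda,\nu,z,r)$, with coefficients in $\mathbb Z[n]$. Conversely, a solution with $r\ge1$ has every $\lambda_l>0$, since $\lambda_l=0$ would force $\nu^l=0$ and then $r\le0$. So it does come from points $y^l$.

Eliminate the real unknowns $\lambda,\nu$ by the Fourier--Motzkin method. Every coefficient which arises is a polynomial in $n$ and eventually has constant sign. So for all large $n$ we obtain one system of linear inequalities in $(z,r)$ over $\mathbb Z[n]$. The condition that $z$ is a losing profile is definable. Hence the theorem of Bogart et al.\ applies, and $|F(n)|$ is tame. By (\ref{Ff}), so is $f$.

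Now we treat $\rho$. A {\it pattern of level $R$} makes one of the following choices for each chamber $j$: it prescribes a value at most $R$ for $x_j$ or for $n_j-x_j$, or it puts both forms into $\mathcal G$. We require that $\mathcal G\ne\emptyset$. There are finitely many patterns of each level. For each of them, $f$ is tame and $f(n)\le\rho(v_n)$.

Put $R_0=0$. For $i=0,\ldots,t$, fix a modulus for each pattern of level $R_i$. Then choose $R_{i+1}>R_i$ larger than all values which these functions $f$ take on the residue classes where they are bounded. Let $m$ be a common multiple of all these moduli.

Suppose that, for some $n$ in a given class modulo $m$, there is a hole of depth at least $R_{t+1}$. Its $t$ numbers $\min(a_j,b_j)$ miss one of the $t+1$ open intervals $(R_i,R_{i+1})$. The chambers with $\min(a_j,b_j)\le R_i$ are inactive, so one of their forms has a constant value at most $R_i$. In all other chambers, both forms are at least $R_{i+1}$. Hence $f(n)\ge R_{i+1}$ for some pattern of level $R_i$. By the choice of $R_{i+1}$, this $f$ grows linearly on the class of $n$, and so does $\rho$. On every other class, $\rho(v_n)<R_{t+1}$.

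The proof for $\sigma$ is the same, with $\max(a_j,b_j)$ in place of $\min(a_j,b_j)$. Here a pattern puts just one of the two forms into $\mathcal G$ for each chamber without a prescribed value. \eop

\noindent
{\bf Proof of Theorem 3.} Take a modulus which works for both functions in Proposition 5, and fix a residue class. Note that $\rho\le\sigma$ and $|N|=O(n)$.

If $\rho$ is unbounded, it grows linearly. Corollary 1(b) gives the lower bound in (iii), and the upper bound follows from $\dim(v_n)\le2^{|N|}$. If $\rho$ is bounded and $\sigma$ is not, then $\sigma$ grows linearly and Proposition 4 gives both bounds in (ii).

Finally, suppose that $\sigma(v_n)\le s$ throughout the class. Choose $\min(2s+1,n_j)$ members of each chamber, and let $\mathcal F$ consist of all partitions $(A,B)$ of the chosen players. In each corresponding window, every chamber either has a constant coordinate or has a margin greater than $s$. So the window contains no hole. Only finitely many margins occur as $n$ varies, and each choice of margins cuts out a definable subset of $\mathcal W$. By (P), the convex hull of the winning profiles in the window has a bounded number of vertices. It is therefore described by a bounded number of inequalities. Since $|\mathcal F|\le2^{(2s+1)t}$, Proposition 1(c) gives (i). \eop

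The dual games $1-v_n(N\setminus S)$ again form a constitution. So the same three orders of growth are the only ones for the codimension, where intersections are replaced by unions.

\section{Three Legislatures}

\subsection{Hong Kong}

In the model of Cheung and Ng (2014), Legco has two groups of size $n$ and a virtual member for the government. The profile $(x,y,1)$ wins if $x+y\ge n+1$, and $(x,y,0)$ wins if $x,y>n/2$. They give a representation by three weighted games. We show how Theorem 1 can take the place of the averaging step in their lower bound when $n\ge6$, which includes their case $n=35$.

Suppose that two games suffice. By Theorem 1, there are two symmetric games which together reject all losing profiles, and which accept all winning ones with $1\le x,y\le n-1$. Put $h=\lfloor n/2\rfloor$, so that $n-h-1\ge2$. Both games accept $(h+1,h+1,0)$. Hence, if $e,f$ are the weights of the two groups, a game which rejects $(n,h,0)$ has $f>2e$, and a game which rejects $(h,n,0)$ has $e>2f$. So there is one game of each kind. The first gives $(3,n-3,1)$ more weight than the winning profile $(5,n-4,1)$, and the second gives it more weight than the winning profile $(2,n-1,1)$. Thus both accept the losing profile $(3,n-3,1)$, a contradiction.

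\subsection{The United States}

Consider any multicameral rule for a House of $435$, a Senate of $100$ and some individual officers. Suppose that, as under the present rule, every minimal winning coalition has between $218$ and $290$ representatives and between $50$ and $67$ senators. By Corollary 1(a) and (\ref{K}), the dimension either equals $\sdim$ or exceeds $e^{50\cdot33/100}>10^7$. For all such rules, a search among equal weights can miss no representation of practical size.

\subsection{Japan}

Under Article 59 of the Constitution of Japan, a bill becomes law if both Houses pass it, or if two thirds of the House of Representatives override the House of Councillors. We use the 2025 sizes of $465$ and $248$ seats, and assume that all members vote, with the presiding officers treated as ordinary members. Then $(x,y)$ wins if and only if
$$x\ge310,\qquad\mbox{or}\qquad x\ge233\ \mbox{ and }\ y\ge125.$$
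The segment from $(308,125)$ to $(310,123)$ is a hole, and the rule belongs to case (iii) of Theorem 3 when the chambers are enlarged in proportion. Here the exact value can be found with the pairwise trades of Kurz and Napel (2016) and weights of the kind used in Kurz (2021).

\medskip\noindent
{\bf Proposition 6.} {\it This game has dimension $\binom{248}{124}+1$, which is more than $10^{73}$.}

\medskip\noindent
{\bf Proof.} For each set $Y$ of $124$ councillors, take the game with quota $310$ in which representatives have weight $1$, members of $Y$ have weight $0$, and the other councillors have weight $77$. Add the game $x\ge233$. All these games accept every winning coalition. A losing coalition has $x\le232$, or has $x\le309$ and all its councillors in some $Y$, so it is rejected by one of them.

For the lower bound, assign distinct sets $X_Y$ of $309$ representatives to the sets $Y$. Consider the losing coalitions $X_Y\cup Y$, and one further losing coalition of profile $(232,248)$. Any two of them become winning when a suitable representative of one is exchanged for a suitable councillor of the other. The resulting profiles are $(308,125)$ and either $(310,123)$ or $(233,247)$. An exchange preserves the total weight. So no weighted game which accepts all winning coalitions can reject two of these coalitions. \eop

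The same argument applies to two chambers of size $n$ in which more than $k$ votes in either chamber pass a bill, where $1\le k<n$. It shows that the dimension is $\binom nk$. Fixed values of $k$ give case (ii) of Theorem 3, with every positive integer as an exponent. The choice $k=\lfloor\sqrt n\rfloor$ gives growth strictly between polynomial and exponential, so the definability assumption cannot be dropped.

\section{Conclusion}

The number of clauses in a voting rule says little about its dimension. The rules of Legco and of the Japanese Diet are equally short, but their dimensions are $3$ and more than $10^{73}$. What matters is whether a losing vote can be an average of winning votes, and how far from unanimity this can happen. For the rules of Definition 3, this determines whether enlarging the legislature leaves the dimension bounded, or makes it grow polynomially or exponentially.

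Two questions remain open. In case (ii) of Theorem 3, we do not know whether the dimension is always of order $n^k$ for an integer $k$, after passing to finer residue classes. In case (i), we do not know whether it is always eventually periodic in $n$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. {\it Discrete Applied Mathematics} 3, 1--8.
\item Bogart, T., Goodrick, J. and Woods, K. (2017). Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. {\it Discrete Analysis}; arXiv:1608.08520.
\item Cheung, W.-S. and Ng, T.-W. (2014). A three-dimensional voting system in Hong Kong. {\it European Journal of Operational Research} 236, 292--297; arXiv:1401.4795.
\item Freixas, J. (2004). The dimension for the European Union Council under the Nice rules. {\it European Journal of Operational Research} 156, 415--419.
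\item Freixas, J. and Puente, M. A. (2008). Dimension of complete simple games with minimum. {\it European Journal of Operational Research} 188, 555--568.
\item Ginsburg, S. and Spanier, E. H. (1966). Semigroups, Presburger formulas, and languages. {\it Pacific Journal of Mathematics} 16, 285--296.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association} 58, 13--30.
\item Kaibel, V. and Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. {\it Mathematical Programming} 154, 407--425.
\item Kober, S. and Weltge, S. (2021). Improved lower bound on the dimension of the EU council's voting rules. {\it Optimization Letters}; arXiv:2003.11366.
\item Kurz, S. (2021). A note on the growth of the dimension in complete simple games. {\it Mathematical Social Sciences}; arXiv:2006.05193.
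\item Kurz, S. and Napel, S. (2016). Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. {\it Optimization Letters} 10, 1245--1256.
\item Ley, E., Merkert, M. and Strautz, H. (2026). Determining the dimension of the EU Council voting rule. arXiv:2611.37353.
\item Manurangsi, P. and Suksompong, W. (2022). Almost envy-freeness for groups: improved bounds via discrepancy theory. {\it Theoretical Computer Science} 930, 179--195.
\item O'Dwyer, L. and Slinko, A. (2017). Growth of dimension in complete simple games. {\it Mathematical Social Sciences} 90, 2--8.
\item Pikhurko, O. (2001). Lattice points in lattice polytopes. {\it Mathematika} 48, 15--24.
\item Taylor, A. D. and Zwicker, W. S. (1993). Weighted voting, multicameral representation, and power. {\it Games and Economic Behavior} 5, 170--181.
\end{list}}

\end{document}
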